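# Directed and Undirected Shallow Networks Are Exponentially Incomparable

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that shallow stochastic feedforward networks and conditional restricted Boltzmann machines cannot efficiently simulate each other. Fix $\varepsilon>0$. Some restricted Boltzmann machine with $n$ visible and $O(n)$ hidden units is at total variation distance more than $1-\varepsilon$ from every shallow feedforward network with fewer than $2^{(1-\varepsilon)n}$ hidden units. Conversely, for a suitable constant $C$, almost every feedforward network with $k$ inputs, $n\ge1$ outputs and $C(k+n)$ hidden units needs $2^{(1-\varepsilon)(k+n)}$ hidden units to be approximated arbitrarily well by a conditional restricted Boltzmann machine. The exponents match those of universal approximation. The proofs use no bounds on the weights and no complexity assumptions.

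## 1. Introduction

A network with an input layer, a hidden layer and an output layer can be read in two ways. With directed connections it is a shallow stochastic feedforward network (SFF). With undirected connections it is a conditional restricted Boltzmann machine (CRBM). The two models have the same parameters and the same law of the outputs given the hidden units. They differ only in the law of the hidden units. This is a product distribution in the first case, and a reweighted product distribution in the second. With one hidden unit the reweighting shifts a bias, and the models are equal.

Montúfar (2015a) asked how the two compare in general. He recorded the intuition that undirected networks encompass directed ones and noted that their universal approximation bounds nearly agree. He suspected that they represent similar sets of maps, at least when the maps are not very stochastic. There is evidence for this view. A CRBM simulates every feedforward network of the same size whose hidden units are deterministic (Montúfar, 2015a, Theorem 12), and deep Boltzmann machines can imitate certain feedforward layers (Montúfar, 2015b).

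We prove that neither model encompasses the other. At linear width, each already contains distributions that cost the other almost as many hidden units as an arbitrary distribution would. For the simulation of directed by undirected networks, the same happens with stochastic maps, even when there is a single output bit.

Section 2 constructs probability distributions that are easy for undirected and hard for directed networks. Section 3 proves the converse separation for stochastic maps. Section 4 identifies the question for deterministic maps with a problem of circuit complexity. Section 5 tabulates the bounds, and Section 6 discusses what remains open. The models and notation are defined in Appendix A.

## 2. Probability Distributions

In this section there are no input units.

**Theorem 1.**

*(a) For every $\varepsilon\in(0,1)$ there is a constant $C$ such that, for all large $n$, some $p\in\mathrm{RBM}_{n,Cn}$ has the following property. If $q\in\mathrm{SFF}_{0,n,M}$ and $\|p-q\|\le1-\varepsilon$, then $M\ge2^{(1-\varepsilon)n}$.*

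*(b) There is a constant $c$ such that, for all large $n$, some $p\in\mathrm{RBM}_{n,n^c}$ has the following property. If $q\in\mathrm{SFF}_{0,n,M}$ and $\|p-q\|\le1-1/n$, then $M\ge2^n/n^c$.*

A feedforward network with $2^n-1$ hidden units is a universal approximator (Montúfar, 2015a, Theorem 6). Hence (b) is optimal up to a polynomial factor.

Long & Servedio (2010) showed, under a complexity assumption, that restricted Boltzmann machines are hard to sample from. Unconditional sampling bounds for good codes were proved by Lovett & Viola (2012), for bounded-depth circuits of AND and OR gates. Their noise sensitivity argument, together with the noise stability of threshold functions (Peres, 2004), was our starting point. To reach the optimal exponent we use forbidden configurations of many outputs, somewhat as in overlap gap arguments (Gamarnik, 2021).

### 2.1. Shallow Stochastic Feedforward Network

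Let $L$ be a prime and $2\le r\le L$. An *array of type $(r,L)$* is a map $G:\mathbb F_L^2\to\{0,1\}^n$ of the form
$$G_i(u,v)=\mathbf 1\Big\{\sum_{a=1}^r g_{i,a}(u+av)>0\Big\},\qquad i\in[n],$$
with arbitrary functions $g_{i,a}:\mathbb F_L\to\mathbb R$. A set $S\subseteq\{0,1\}^n$ is *$(\kappa,t)$-thin* if every array of every type $(r,L)$ with $L\le t$ has fewer than $\kappa rL$ distinct entries in $S$.

A feedforward network that spreads its mass over a thin set needs about as many hidden units as a lookup table.

**Proposition 2.** *Let $\kappa\ge1$, $0<\eta\le1$ and $K=\lceil60\kappa/\eta\rceil$. Let $S$ be nonempty and $(\kappa,K^6)$-thin. If $q\in\mathrm{SFF}_{0,n,M}$ and $\|q-u_S\|\le1-\eta$, then*
$$M+n^2\ge |S|/K^{17}.$$

*Proof.* **Step 1: discretizing the output noise.** Let $Q=\lceil2n/\eta\rceil$, and let $\xi_1,\dots,\xi_n$ be uniform on $[Q]$, independent of each other and of the hidden units $h$. Put
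$$Y_i=\mathbf 1\Big\{(W^\top h)_i+b_i-\sigma^{-1}\big((\xi_i-\tfrac12)/Q\big)>0\Big\}.$$
Given $h$, this changes each output probability by at most $1/(2Q)$. So the law $\tilde q$ of $Y$ is within $\eta/4$ of $q$. The vector $\omega=(h,\xi)$ has independent coordinates, and each $Y_i$ thresholds a sum of functions of single coordinates.

Put $\tau=4/(\eta|S|)$ and $S'=\{y\in S:\tilde q(y)\le\tau\}$. We have
$$\sum_{y\in S}\min\{\tilde q(y),1/|S|\}=1-\|\tilde q-u_S\|\ge3\eta/4.$$
At most $1/\tau$ points lie in $S\setminus S'$, and they contribute at most $\eta/4$ to this sum. Hence the event $\mathcal E=\{Y\in S'\}$ has probability at least $\eta/2$.

Since $|S|=4/(\eta\tau)\le K/(15\tau)$, it suffices to prove
$$1/\tau\le3K^{16}(M+n^2).\tag{1}$$
We may therefore assume $16K^{10}\tau\le1$.

**Step 2: two second moment bounds.** For a set $A$ of coordinates of $\omega$, define
$$P_A^y=\Pr(Y=y\mid\omega_A),\qquad P_A=\sum_{y\in S'}\mathbf 1\{Y=y\}\,P_A^y .$$
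Thus $P_A$ measures how well $\omega_A$ predicts the actual output, and $\mathbb E P_A=\sum_{y\in S'}\mathbb E(P_A^y)^2$.

Given $\omega_{A\cap B}$, the variables $P_A^y$ and $P_B^y$ are independent, and both have mean $P^y_{A\cap B}$. Consequently
$$\mathbb E[P_AP_B]\le\sum_{y\in S'}\mathbb E[P_A^yP_B^y]=\mathbb EP_{A\cap B},\qquad \mathbb EP_\emptyset\le\tau.\tag{2}$$

Next, assign each coordinate independently and uniformly to one of $r$ parts $A_1,\dots,A_r$. Averaging over the partition and over $\omega$, we claim that
$$\mathbb E\sum_{a=1}^rP_{A_a}\le\tau(r+M+Kn^2)+\frac1r.\tag{3}$$

To see this, choose for each coordinate an orthonormal basis of its functions that contains the constant $1$. Expand $\mathbf 1\{Y=y\}$ in the product basis (O'Donnell, 2014, Chapter 8). Conditioning on $\omega_A$ retains exactly the basis functions that involve only coordinates in $A$. A basis function involving $j$ coordinates is retained by $r^{1-j}$ parts on average. We bound the contributions by degree.

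- The constant contributes $r\sum_{y\in S'}\tilde q(y)^2\le r\tau$.
- By Parseval's identity, the functions with $j\ge2$ contribute at most $\frac1r\sum_y\tilde q(y)=\frac1r$.
- There are $M+n(Q-1)\le M+Kn^2$ functions $\chi$ with $j=1$. By the Cauchy–Schwarz inequality, each contributes
$$\sum_{y\in S'}\big(\mathbb E[\mathbf 1\{Y=y\}\chi]\big)^2\le\sum_{y\in S'}\tilde q(y)\,\mathbb E[\mathbf 1\{Y=y\}\chi^2]\le\tau.$$

This proves (3).

**Step 3: some part predicts the output.** Fix any partition $A_1,\dots,A_r$ of the coordinates, with empty parts allowed, and a prime $L$ with $2\le r\le L\le2K^5$. We claim that
$$\Pr\Big(\mathcal E\text{ and }\max_aP_{A_a}<\frac1{4rL}\Big)\le\frac{2\kappa r}{L}.\tag{4}$$

Call this event $\mathcal B$. Take independent copies $\omega^{(w)}$ of $\omega$, indexed by $w\in\mathbb F_L$. Let $\omega(u,v)$ take its coordinates in $A_a$ from $\omega^{(u+av)}$. Each $\omega(u,v)$ has the law of $\omega$, and the outputs $Y(\omega(u,v))$ form an array of type $(r,L)$.

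Two different positions use the same copy on at most one part. A given position shares a part with $r(L-1)$ positions and is independent of each of the others. Condition on a value $\omega(u,v)\in\mathcal B$. The expected number of other positions with the same output is then at most
$$rL\cdot\frac1{4rL}+L^2\tau\le\frac12 .$$
So with conditional probability at least $1/2$, this output occurs only once in the array. The expected number of distinct entries in $S$ is therefore at least $L^2\Pr(\mathcal B)/2$. By thinness it is less than $\kappa rL$, which gives (4).

**Step 4: removing the dependence on $r$.** The prediction probability in (4) is too small to be compared directly with (3). We enlarge the predicting part in two complementary ways and then use (2). Put
$$r=K^4,\qquad\beta=\frac1{16K},\qquad\gamma=\frac1{8Kr^2}.$$
Choose a random partition as in (3) and, independently, a uniform subset $T\subseteq[r]$. Write $A_T=\bigcup_{a\in T}A_a$.

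Let $\mathcal F$ be the event that $P_{A_a}\ge\gamma$ for some $a$. On this event, let $a^*$ be the least such index. Neither $\mathcal F$ nor $a^*$ depends on $T$. Applying (4) with a prime in $[Kr,2Kr]$ gives
$$\Pr(\mathcal F)\ge\eta/2-2\kappa/K.$$

On $\mathcal F$, call $T$ *good* if $P_{A_U}\ge\beta$, where $U\in\{T,T^c\}$ is the set containing $a^*$. If $T$ is not good, one of the following occurs.

- Both $P_{A_T}$ and $P_{A_{T^c}}$ are less than $\beta$, and $\mathcal E$ holds. By (4), with two parts and a prime in $[K,2K]$, this has probability at most $4\kappa/K$.
- For some $a$, we have $P_{A_a}\ge\gamma$ and $P_{A_U}\ge\beta$, where $U\in\{T,T^c\}$ does not contain $a$. By (2) and Markov's inequality, this has probability at most $r\tau/(\beta\gamma)$.

Given $\omega$ and the partition, $T\triangle\{a^*\}$ is also uniform. So $\mathcal F$ holds and both $T$ and $T\triangle\{a^*\}$ are good with probability at least
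$$\frac\eta2-\frac{10\kappa}K-\frac{2r\tau}{\beta\gamma}\ \ge\ \frac{20}K-\frac{2r\tau}{\beta\gamma}.$$
In that case $P_{A_{T\cup\{a^*\}}}$ and $P_{A_{T^c\cup\{a^*\}}}$ are both at least $\beta$. Hence
$$\mathbb E\sum_{a=1}^rP_{A_{T\cup\{a\}}}P_{A_{T^c\cup\{a\}}}\ \ge\ \frac{20\beta^2}{K}-\frac{2r\tau\beta}{\gamma}\ \ge\ \frac2r-\tau r^3.$$
The two coordinate sets in the $a$-th term intersect in $A_a$. By (2) and (3), the left side is at most $\tau(r+M+Kn^2)+1/r$. Thus
$$1/\tau\le r^4+r^2+r(M+Kn^2),$$
which implies (1). ∎

### 2.2. Restricted Boltzmann Machine

We now construct large thin sets whose uniform distributions have small undirected representations. We use the following known result.

**Lemma 3** (Younes, 1996; see Montúfar & Rauh, 2017)**.** *Let $\mathcal I$ be a family of subsets of $[n]$ that is closed under taking subsets and has $m$ members of size at least two. Then every distribution proportional to $\exp(\sum_{I\in\mathcal I}\theta_I\prod_{i\in I}y_i)$ lies in $\overline{\mathrm{RBM}}_{n,m}$.*

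Thin sets arise by imposing random constraints.

**Lemma 4.** *Let $t\ge2$ and $\kappa$ be integers, and let $\lambda$ satisfy $8\ln t\le\lambda\le n$ and $\kappa\lambda\ge20n\ln t$. Let $R$ be a random subset of a nonempty set $S_0\subseteq\{0,1\}^n$. Suppose that, for some $\pi\in(0,\frac12]$ and all $y\ne y'$ in $S_0$,*
$$\Pr(y\in R)=\pi,\qquad\Pr(y,y'\in R)\le\pi/t^2.$$
*Remove from $S_0$ the union of $J=\lceil\lambda/\pi\rceil$ independent copies of $R$. With positive probability, the remaining set $S$ is $(\kappa,t)$-thin and satisfies $|S|\ge e^{-3\lambda}|S_0|$.*

*Proof.* Fix $D\le t^2$ distinct points of $S_0$. The set $R$ contains at least one of them with probability at least $D\pi-\binom D2\pi/t^2\ge D\pi/2$. So they all lie in $S$ with probability at most $e^{-\lambda D/2}$.

Fix a type $(r,L)$ with $L\le t$, and put $D=\kappa rL$. We may assume $D\le L^2$. Each coordinate of an array is a homogeneous threshold function on $L^2$ fixed points of $\mathbb R^{rL}$. By Sauer's lemma there are at most $(L^2+1)^{rL}\le t^{3rL}$ such functions. Taking a union bound over arrays and sets of $D$ positions, thinness fails for this type with probability at most
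$$t^{3rLn}\,t^{2D}e^{-\lambda D/2}\le t^{3rLn}e^{-\lambda D/4}\le t^{-2rLn}\le t^{-8n}.$$
There are at most $t^2$ types, so thinness fails with probability at most $2^{-6n}$.

The variable $|S|/|S_0|$ lies in $[0,1]$ and has mean $\mu=(1-\pi)^J\ge e^{-2\lambda-1}$. It is therefore at least $\mu/2$ with probability at least $\mu/2$. Finally, $\mu/2\ge e^{-3\lambda}>2^{-6n}$. ∎

*Proof of Theorem 1(a).* By Gallager (1963), there are constants $w$ and $\delta>0$, depending on $\varepsilon$, with the following property. For all large $n$, some binary linear code $S_0$ of length $n$ has minimum distance at least $\delta n$ and is defined by at most $\varepsilon n/4$ parity checks, each on at most $w$ bits. Lengths not divisible by $w$ are handled by padding with zeros.

Put $\eta=\varepsilon/2$, $\lambda=\varepsilon n/20$ and $\kappa=\lceil400(\ln t)/\varepsilon\rceil$. Since $\kappa$ grows logarithmically in $t$, we can fix a constant $t$ with $t\ge\lceil60\kappa/\eta\rceil^6$. Fix also an integer $\ell$ with $(1-\delta)^\ell\le t^{-2}$.

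Choose indices $i_1,\dots,i_\ell$ and bits $s_1,\dots,s_\ell$ independently and uniformly, and let
$$R=\{y\in S_0:y_{i_1}=s_1,\dots,y_{i_\ell}=s_\ell\}.$$
Then $\pi=2^{-\ell}$, and two distinct codewords both lie in $R$ with probability at most $\pi(1-\delta)^\ell$. Lemma 4 gives a $(\kappa,t)$-thin set with $|S|\ge2^{(1-\varepsilon/2)n}$.

This set is defined by $O(n)$ constraints, each on boundedly many bits. Let $\Phi(y)$ count the violated constraints. By Lemma 3, the distribution proportional to $e^{-B\Phi}$ lies in $\overline{\mathrm{RBM}}_{n,Cn}$, where $C$ depends only on $\varepsilon$. It converges to $u_S$ as $B\to\infty$.

Choose $p\in\mathrm{RBM}_{n,Cn}$ within $\eta$ of $u_S$. If $\|p-q\|\le1-\varepsilon$, then $\|u_S-q\|\le1-\eta$. Since $K$ is constant, Proposition 2 gives $M\ge2^{(1-\varepsilon)n}$ for large $n$. ∎

*Proof of Theorem 1(b).* Take
$$S_0=\{0,1\}^n,\quad\eta=\frac1{2n},\quad\kappa=n,\quad t=(120n^2)^6,\quad\lambda=20\ln t,$$
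and a prime $P\in[t^2,2t^2]$. Let $a(y)=a_0+\sum_ia_iy_i$ have independent uniform coefficients in $\{0,\dots,P-1\}$, and let $R=\{y:P\mid a(y)\}$. The events $y\in R$ are pairwise independent, each with probability $1/P$. Lemma 4 gives a $(\kappa,t)$-thin set with $|S|\ge2^nt^{-60}$, defined by $J=n^{O(1)}$ constraints.

To represent a constraint, put $\psi(s)=s^2-\mathbf 1\{P\mid s\}$. Its second differences $c_s=\psi(s+1)-2\psi(s)+\psi(s-1)$ are positive. With $U=(n+1)P$, it follows that
$$-\mathbf 1\{P\mid a(y)\}=\sum_{s=0}^Uc_s\,[a(y)-s]_++\text{a quadratic polynomial in }y.$$
Exactly one $s$ equals $a(y)$. Hence, as $B\to\infty$,
$$\sum_{s=0}^U\operatorname{sp}\big(Bc_s(a(y)-s)\big)=B\sum_{s=0}^Uc_s[a(y)-s]_++\ln2+o(1).$$
Each term on the left is the contribution of one hidden unit. By Lemma 3, another $\binom n2$ units account for the quadratic terms of all constraints together. So $J(U+1)+\binom n2$ hidden units approximate $u_S$ arbitrarily well. Choose $p$ within $\eta$ of $u_S$ and apply Proposition 2, with $K=120n^2$. ∎

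## 3. Stochastic Maps

Theorem 1 holds with any number of input units. A CRBM can ignore its input, and fixing the input of a feedforward network only changes its hidden biases. We turn to the opposite direction.

**Theorem 5.** *Let $k\ge0$, $n\ge1$ and $N=k+n$. Let $\ell\ge1$ be an integer with $d=\lfloor k/\ell\rfloor+\lfloor(n-1)/\ell\rfloor\ge1$, and let $m\ge2^{\ell+1}d$. For Lebesgue almost all parameters, the map $q\in\mathrm{SFF}_{k,n,m}$ lies in $\overline{\mathrm{CRBM}}_{k,n,M}$ only if*
$$M\ \ge\ (2^{\ell d}-1)\Big/\binom{N+1+d}{d}.\tag{5}$$
*This holds, for example, when the weights and biases are square roots of distinct primes.*

*In particular, for every $\varepsilon>0$ there is a $C$ such that, for large $N$ and $m\ge CN$, these maps require $M\ge2^{(1-\varepsilon)N}$.*

Fewer than $2^{N-1}$ hidden units make a CRBM universal (Montúfar & Ay, 2011; Montúfar et al., 2015), so the exponent is optimal. The case $k=0$ concerns probability distributions. The case $n=1$ concerns binary classifiers.

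Martens et al. (2013) proved exponential lower bounds for restricted Boltzmann machines with bounded weights. The separations of Reinhart & De les Coves (2026) assume either bounded weights or that the polynomial hierarchy does not collapse. Tomar (2026) proves exponential lower bounds for linear combinations of threshold gates with arbitrary weights. That result bears on the piecewise linear limit of a Boltzmann machine and may offer another route to some exponential bound here. We do not use it.

Our proof counts derivatives with respect to the parameters. Dimensions of spaces of derivatives are a classical tool for lower bounds (Nisan & Wigderson, 1997), and rank arguments along a parametrized family appear in Bank et al. (2016).

For a strictly positive stochastic map $p$, define its *odds vector* by
$$O(p)_z=\frac{p(y_1,\dots,y_{n-1},1\mid x)}{p(y_1,\dots,y_{n-1},0\mid x)},\qquad z=(x,y_1,\dots,y_{n-1}).$$
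In both models this is a rational function of the exponentiated parameters.

For a smooth vector-valued map $F$, let $\operatorname{rk}_dF(\vartheta)$ be the dimension of the span of its partial derivatives of orders $1,\dots,d$ at $\vartheta$. This quantity has three properties:

- It is subadditive in $F$.
- It does not increase under a smooth substitution of parameters, by the chain rule.
- An upper bound on it passes to the limit when these derivatives converge.

### 3.1. Conditional Restricted Boltzmann Machine

**Proposition 6.** *Let $T$ be a rational map on an open ball, with no poles and with positive entries. Suppose that every value of $T$ is a limit of odds vectors of $\mathrm{CRBM}_{k,n,M}$. Then, on some smaller ball,*
$$\operatorname{rk}_d\ln T\le1+M\binom{N+1+d}{d}.\tag{6}$$

We use standard facts about semialgebraic sets (Bochnak et al., 1998; van den Dries, 1998). Sets defined from semialgebraic data by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic choice function. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial, and a semialgebraic map on an open set is smooth outside such a zero set. A semialgebraic function of one variable has one-sided limits in $[-\infty,\infty]$.

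*Proof.* The log-odds vector of a CRBM has entries
$$b_n+\sum_{j=1}^M\big[\operatorname{sp}(a_j(z)+W_{jn})-\operatorname{sp}(a_j(z))\big],$$
where $a_j$ is affine. The $j$-th summand depends on only $N+1$ parameters, so it has fewer than $\binom{N+1+d}{d}$ partial derivatives of orders $1,\dots,d$. Hence the bound (6) holds for every family of CRBMs whose parameters vary smoothly. It remains to handle limits.

For $\vartheta$ in the ball and $\zeta\in(0,1)$, choose semialgebraically the exponentiated parameters of a CRBM whose odds vector $\tilde T(\vartheta,\zeta)$ is within $\zeta$ of $T(\vartheta)$. This choice is smooth outside the zeros of a polynomial $\zeta^eQ(\vartheta,\zeta)$ with $Q(\cdot,0)\not\equiv0$. It is therefore smooth on a set $U\times(0,\zeta_0)$, where $U$ is a ball around a point at which $Q(\cdot,0)\ne0$.

*Claim.* Let $u$ be smooth and semialgebraic on such a set, and let $u\to0$ pointwise as $\zeta\to0$. Then $\partial u/\partial\vartheta_i\to0$ pointwise on some smaller ball.

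The derivative has a limit in $[-\infty,\infty]$ at every $\vartheta$, and the set where this limit is zero is semialgebraic. If that set contains no ball, its complement does. The latter ball is covered by the countably many relatively closed sets
$$\{\vartheta:\ \pm\,\partial u/\partial\vartheta_i\,(\vartheta,\zeta)\ge1/j\ \text{ for all }\zeta<\zeta_0/j\},\qquad j\ge1.$$
By Baire's theorem, one of them contains a ball. Integrating along a segment in direction $i$ within that ball contradicts $u\to0$ at the two endpoints. This proves the claim.

Apply the claim finitely many times, to the entries of $\tilde T-T$ and then to their derivatives. On some ball, all $\vartheta$-derivatives of $\tilde T$ of order at most $d$ converge to those of $T$. Since $T$ is positive, the same holds for the logarithms. Each $\ln\tilde T(\cdot,\zeta)$ satisfies the bound (6), and hence so does $\ln T$. ∎

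### 3.2. Shallow Stochastic Feedforward Network

In a feedforward network, mixed derivatives with respect to different hidden units do not vanish. They can be used to isolate individual configurations.

**Proposition 7.** *Let $\ell,d,m$ be as in Theorem 5, and let $T$ be the odds vector of $\mathrm{SFF}_{k,n,m}$ as a function of the exponentiated parameters. Then $\operatorname{rk}_d\ln T\ge2^{\ell d}$ on a dense set.*

*Proof.* The derivatives of $\ln T$ are rational functions, so it suffices to find one point with this rank.

Choose $d$ disjoint blocks of $\ell$ coordinates of $z$, each consisting only of inputs or only of outputs. Write $z^i$ for the content of block $i$. For $i\in[d]$ and $s\in\{0,1\}^\ell$, take parameters $\theta_{i,s}=e^{-\alpha_{i,s}}\in(0,1)$. We build a network that depends on $\alpha$ and on a large number $B$. Some of its hidden units are *marked*. Unspecified weights and biases are zero.

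- **Input blocks.** For each $s$, use a marked unit with pre-activation
$$\sigma^{-1}(1-\theta_{i,s})-B\operatorname{dist}(z^i,s),$$
where $\operatorname{dist}$ is the Hamming distance. This expression is affine in $x$.
- **Output blocks.** Use a list of $2^{\ell+1}$ units that ignore the input. It consists of one marked unit for each label $s$, followed by one unmarked unit for each label $s$. The last unit has bias $B$. Choose the other biases successively so that, as $B\to\infty$, the first active unit is the marked unit $s$ with probability $2^{-\ell}(1-\theta_{i,s})$ and the unmarked unit $s$ with probability $2^{-\ell}\theta_{i,s}$. The $e$-th unit sends weight $\pm2^{2^{\ell+1}-e}B$ to each output of the block, with a positive sign where its label has a one. In the limit, the block displays the label of the first active unit.
- **The last output.** It has bias $-B$ and receives weight $2B$ from every marked unit.

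This uses at most $2^{\ell+1}d$ hidden units. As $B\to\infty$, the outputs $y_1,\dots,y_{n-1}$ become uniform, and $y_n=0$ exactly when no marked unit is active. In a list, this means that the first active unit is unmarked. The limit therefore satisfies
$$\Pr(y_n=0\mid z)=\prod_{i=1}^d\theta_{i,z^i}.$$
Its log-odds vector is
$$F_z(\alpha)=\varphi\Big(\sum_{i=1}^d\alpha_{i,z^i}\Big),\qquad\varphi(u)=\ln(e^u-1)=u-\sum_{j\ge1}\frac{e^{-ju}}j .$$
The series shows that $\varphi^{(d)}$ has no zero on $(0,\infty)$. Hence
$$\frac{\partial^dF}{\partial\alpha_{1,s_1}\cdots\partial\alpha_{d,s_d}}$$
is nonzero exactly at those $z$ with $z^i=s_i$ for all $i$. These $2^{\ell d}$ vectors have disjoint supports, so $\operatorname{rk}_dF\ge2^{\ell d}$.

Finally, put $\zeta=e^{-B}$. Every activation probability in the construction has the form $a\zeta^j/(1+a\zeta^j)$, where $j$ is an integer and $a>0$ is smooth in $\alpha$. Such a function extends smoothly to $\zeta=0$, and the limiting stochastic map is strictly positive. So the $\alpha$-derivatives of the log-odds converge to those of $F$. The rank is thus at least $2^{\ell d}$ for some finite $B$. By the chain rule, the same is true of $\ln T$ at the corresponding parameters. ∎

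*Proof of Theorem 5.* Suppose that $M$ violates (5). Let $X$ be the set of exponentiated feedforward parameters whose odds vector is a limit of odds vectors of $\mathrm{CRBM}_{k,n,M}$. By Propositions 6 and 7, $X$ contains no ball.

By quantifier elimination, $X$ is described by polynomials with rational coefficients. It therefore lies in the zero set of a nonzero rational polynomial. So $X$ has measure zero and contains no point with algebraically independent coordinates. Square roots of distinct primes are linearly independent over $\mathbb Q$, and their exponentials are algebraically independent by the Lindemann–Weierstrass theorem.

For the last assertion, note that $N-2\ell\le\ell d\le N$. For fixed $\ell$ and large $N$,
$$\binom{N+1+d}{d}\le\big(e(\ell+2)\big)^{N/\ell}.$$
Choose $\ell$ with $\log_2(e(\ell+2))<\varepsilon\ell$, and take $C=2^{\ell+1}$. ∎

## 4. Deterministic Maps

A CRBM can approximate every function computed by a shallow threshold network of the same size. Montúfar (2015a) suggested that the two models may be nearly identical on deterministic maps. The converse simulation turns out to be a question about NP.

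**Theorem 8.** *The following statements are equivalent.*

*(i) Every function $\{0,1\}^k\to\{0,1\}^n$ in $\overline{\mathrm{CRBM}}_{k,n,m}$ is computed by a threshold network with one hidden layer of $(k+n+m)^{O(1)}$ units.*

*(ii) Every language in NP has depth-two threshold circuits of polynomial size.*

The proof uses the familiar encoding of computations as ground states.

*Proof.* Assume (i). Take a polynomial-size verifier circuit of fan-in two, with input $x$ and witness $w\in\{0,1\}^\ell$. Let $y$ list $w$ and a value for each gate. Let $\Phi(x,y)$ count the gates whose listed values are inconsistent, and put
$$H(x,y)=-2^{\ell+2}\Phi(x,y)+2^\ell y_{\rm out}+\sum_{i=1}^\ell2^{i-1}w_i .$$
For each $x$ there is a unique maximizer $f(x)$. Its coordinate $y_{\rm out}$ is one exactly when $x$ has a witness. Apply Lemma 3 to $e^{BH}$, condition on $x$, and let $B\to\infty$. This places $f$ in the closure of a polynomial-size CRBM, and (ii) follows.

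Now assume (ii), and let $f\in\overline{\mathrm{CRBM}}_{k,n,m}$. Choose parameters with $p(f(x)\mid x)>2^mp(y\mid x)$ for all $x$ and $y\ne f(x)$. Since $0\le\operatorname{sp}(s)-[s]_+\le\ln2$, the vector $f(x)$ is the unique maximizer of
$$b^\top y+\sum_j[V_jx+W_jy+c_j]_+ .$$
Rescale so that all gaps are at least one, and fix the signs of all pre-activations. The resulting conditions are linear inequalities in the parameters, with coefficients in $\{0,\pm1\}$. By Cramer's rule they have a solution of polynomial bit length. Given this solution, binary search computes $f$ in polynomial time with an NP oracle.

Statement (ii) implies $\mathrm{NP}\subseteq\mathrm{P/poly}$, so each bit of $f$ has a Boolean circuit of polynomial size. Applying (ii) to circuit evaluation, and fixing the description of the circuit, gives a depth-two threshold circuit for each bit. Placing their hidden layers side by side proves (i). ∎

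## 5. Summary

Table 1 lists the number of hidden units that one model needs in order to simulate the other. The sufficient widths are the known universal approximation bounds.

| target | width | simulator | necessary | sufficient | error | Thm. |
|---|---|---|---|---|---|---|
| RBM | $O_\varepsilon(n)$ | SFF | $2^{(1-\varepsilon)n}$ | $2^n-1$ | $1-\varepsilon$ | 1(a) |
| RBM | $n^{O(1)}$ | SFF | $2^n/n^{O(1)}$ | $2^n-1$ | $1-1/n$ | 1(b) |
| SFF | $O_\varepsilon(k+n)$ | CRBM | $2^{(1-\varepsilon)(k+n)}$ | $2^{k+n-1}$ | arbitrarily small | 5 |

*Table 1.* The cost of exchanging directed and undirected connections.

## 6. Discussion

Similar universal approximation bounds do not imply similar models. The two separations have different causes. An undirected network can impose many overlapping constraints at once. The hidden units of a directed network are independent, so they can be recombined, and the resulting outputs would violate some of those constraints. On the other hand, the hidden units of an undirected network contribute additively to the log-odds, whereas those of a directed network interact to all orders.

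Low stochasticity does not restore the similarity. Theorem 5 applies when each input has only two possible outputs. With one possible output, Theorem 8 rules out polynomial equivalence unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Three questions remain. First, Theorem 5 concerns arbitrarily good approximation, and we have not proved a version with a fixed error. Second, the bound of Theorem 1 does not grow with the number of inputs, and we do not know whether small CRBMs can require $2^{(1-\varepsilon)(k+n)}$ feedforward units when $k$ is comparable to $n$. Third, both lower bounds use that the simulating network has one hidden layer, so the comparison of deep directed and deep undirected networks is not settled here.

## A. Definitions

We write $[n]=\{1,\dots,n\}$, $\sigma(s)=1/(1+e^{-s})$, $\operatorname{sp}(s)=\ln(1+e^s)$ and $[s]_+=\max\{s,0\}$. The total variation distance is $\|p-q\|=\frac12\sum_y|p(y)-q(y)|$, and $u_S$ is the uniform distribution on $S$.

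Both models have inputs $x\in\{0,1\}^k$, hidden states $h\in\{0,1\}^m$ and outputs $y\in\{0,1\}^n$. Their parameters are arbitrary $V\in\mathbb R^{m\times k}$, $W\in\mathbb R^{m\times n}$, $c\in\mathbb R^m$ and $b\in\mathbb R^n$.

- $\mathrm{SFF}_{k,n,m}$: Given $x$, the hidden units are independent, with $\Pr(h_j=1\mid x)=\sigma(V_jx+c_j)$. Given $h$, the outputs are independent, with $\Pr(y_i=1\mid h)=\sigma((W^\top h)_i+b_i)$.
- $\mathrm{CRBM}_{k,n,m}$:
$$p(y\mid x)=\frac1{Z(x)}\sum_he^{h^\top(Vx+Wy+c)+b^\top y}=\frac1{Z(x)}\exp\Big(b^\top y+\sum_{j=1}^m\operatorname{sp}(V_jx+W_jy+c_j)\Big).$$
- $\mathrm{RBM}_{n,m}=\mathrm{CRBM}_{0,n,m}$.

A bar denotes the closure of a model, that is, the set of maps it can approximate arbitrarily well. A function $f$ is identified with the stochastic map $x\mapsto\delta_{f(x)}$.
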